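# METRIC SUBREGULARITY OF OPTIMALITY AND CONSTRAINT SYSTEMS UNDER SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric subregularity of finite dimensional inclusions with a symmetry group, allowing only perturbations that respect the symmetry. Let $f$ be lower semicontinuous, definable (for instance semialgebraic) and invariant under a compact group. After a generic linear combination of generating invariants is subtracted from $f$, the subdifferential is metrically subregular at every critical point. Locally this persists, with a uniform modulus, under all small invariant $C^2$ perturbations, although metric regularity and strong subregularity both fail on critical orbits of positive dimension. We determine exactly which linear families of definable invariant $C^1$ perturbations make subregularity generic for every such $f$. Genericity extends to noncompact reductive groups when a generic multiple of the squared norm is added. For $C^1$ constraint systems with a convex set and a compact symmetry group, we find the weakest first-order condition for subregularity. It is also necessary for generic $C^\infty$ systems with a semialgebraic convex set.

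**Key words.** Metric subregularity, calmness, symmetry, genericity, constraint qualification

**AMS subject classifications.** 90C31, 49J53, 58K70, 14P10

## 1. Introduction.

Both the feasible points and the critical points of an optimization problem solve an inclusion

$$0\in G(x), \tag{1.1}$$

where $G:X\rightrightarrows Y$ acts between Euclidean spaces. We consider *constraint systems*

$$0\in g(x)-C \tag{1.2}$$

with a closed convex set $C$, and *optimality systems* such as

$$0\in\partial f(x), \tag{1.3}$$

where $\partial f$ is the limiting subdifferential of a lower semicontinuous (l.s.c.) function.

**Definition 1.1.** *$G$ is* metrically subregular *at a solution $\bar x$ of (1.1) if, for some $\kappa>0$ and all $x$ near $\bar x$,*

$$\mathrm d(x,G^{-1}(0))\le\kappa\,\mathrm d(0,G(x)).$$

*It is* strongly subregular *if in addition $\bar x$ is an isolated solution.*

Subregularity is equivalent to calmness of $G^{-1}$. It yields multipliers and convergence rates even when solutions are not isolated, but it is fragile. Gfrerer [12] found the weakest first-order condition that guarantees it. For a smooth system (1.2), that condition holds only if $G$ is metrically regular or strongly subregular [12, Proposition 2.7]. In all other cases a perturbation with vanishing value and derivative at $\bar x$ destroys subregularity. Quantitative versions are given in [8], [13], and further sufficient conditions in [1].

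A first-order theory therefore needs additional information to get beyond these two cases. In [12] this is a part of $G$ already known to be subregular. Here we use symmetry, which is a common reason for both cases to fail.

*Example 1.2.* Let $f(U)=\ell(UU^T)$ with $U\in\mathbb R^{n\times r}$ and $r\ge2$. This function is invariant under $U\mapsto UQ$, $Q\in O(r)$. A critical point $\bar U\ne0$ lies on an orbit of positive dimension, so $\partial f$ is not strongly subregular there. Subgradients are orthogonal to orbits, so $\partial f$ is not metrically regular either.

Subregularity itself can fail. Take $\ell(Z)=\|Z-\bar U\bar U^T\|^2$ with $\operatorname{rank}\bar U<\min\{n,r\}$, and unit vectors $p,q$ with $\bar U^Tp=0$, $\bar Uq=0$. At $\bar U+tpq^T$ the gradient has norm $4t^3$, whereas the distance to the critical set is $t$ for small $t>0$.

A generic linear tilt would restore subregularity, but would destroy the structure of the problem. The natural perturbations are $\langle A,UU^T\rangle$. At $\bar U$ their gradients do not span the normal space of the orbit, so the usual application of Sard's theorem is not available.

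We show that symmetric perturbations nevertheless suffice for optimality systems with definable data.

- Theorem 2.3 treats compact groups and definable invariant $C^1$ mappings $\pi$. The perturbations $\langle a,\pi(\cdot)\rangle$ make subregularity generic for every definable invariant l.s.c. objective if and only if $\pi$ separates orbits to second order. There is an equally exact statement for Hölder estimates.
- Theorem 3.2 shows that generators of the polynomial invariants always qualify. The resulting subregularity is stable under all small symmetric perturbations.
- Theorem 3.3 gives genericity for noncompact reductive groups in the presence of a quadratic regularizer. It covers deep matrix factorizations with an arbitrary definable l.s.c. loss.

For constraint systems, symmetry can force subregularity to fail. In Section 4 we find the weakest first-order condition under a compact group and prove that it is generically necessary when $g$ is $C^\infty$ and $C$ is semialgebraic. For a finite group $\Gamma$ and definable locally Lipschitz data we obtain a generic error bound with exponent $1/|\Gamma|$. We prove this exponent optimal only up to a factor of two.

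Generic optimality conditions without symmetry go back to Spingarn and Rockafellar [22]. The closest nonsmooth result is due to Drusvyatskiy, Ioffe and Lewis [10], who prove strong regularity of semialgebraic subdifferentials under generic linear tilts. For the trivial group, Theorem 3.2 reduces to that statement. We do not treat their results on active manifolds. Generic constraint qualifications are studied in [4], [14].

For smooth invariant functions, density of those with nondegenerate critical orbits is a theorem of Wasserman [23]. General position of smooth equivariant mappings is due to Bierstone and Field [2], [11], and the genericity arguments of Section 4 use their ideas. Calculus rules for nonsmooth functions with symmetry are developed in [15], [16]. An error bound for deep linear networks with regularized least squares loss is proved in [7], under explicit conditions on the data.

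We use the following notation. $T_C$ and $N_C$ are the tangent and normal cones of convex analysis, and $\operatorname{pr}_Z$ is the projection onto $Z$. Throughout, $\Gamma$ is a compact Lie group acting orthogonally. We write $\Gamma x$ for the orbit of $x$, $T_x$ for its tangent space at $x$, $\Gamma_x$ for the stabilizer, and $X^H$ for the subspace fixed by a subgroup $H$. A mapping is *equivariant* if $g(\gamma x)=\gamma g(x)$ for all $\gamma\in\Gamma$. We need two standard results [6].

- *Slice theorem.* Near $\bar x$ there is a smooth retraction onto the slice $\bar x+T_{\bar x}^\perp$ which moves each point within its orbit. Points of the slice near $\bar x$ have stabilizers contained in $\Gamma_{\bar x}$. A $\Gamma_{\bar x}$-equivariant $C^k$ mapping on the slice agrees near $\bar x$ with the restriction of a $\Gamma$-equivariant $C^k$ mapping on $X$. In particular, every $y\in Y^{\Gamma_{\bar x}}$ is the value at $\bar x$ of a smooth equivariant mapping.
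- *Orbit types.* A representation has finitely many conjugacy classes of stabilizers, and $\{x\mid\Gamma_x=H\}$ is open in $X^H$. One class, called *principal*, occurs on an open dense set, and every stabilizer contains a member of it.

"Definable" refers to a fixed o-minimal structure on the real field, for example the semialgebraic sets. We use monotonicity, curve selection, definable choice and $C^k$ cell decomposition [9]. A property is *generic* if it holds outside a definable set of lower dimension. Such a set is nowhere dense and has measure zero. Compact linear groups are real algebraic, hence definable.

## 2. Generic subregularity of optimality systems.

The only property of subdifferentials that we need is a chain rule. The following notion is that of a conservative field [5], without closedness or boundedness requirements.

**Definition 2.1.** *A definable multifunction $F:X\rightrightarrows X$ is* variational *if there is a definable function $f:\operatorname{dom}F\to\mathbb R$, its* potential, *such that every definable curve $(x(t),v(t))$ in $\operatorname{gph}F$ satisfies*

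$$\tfrac{d}{dt}f(x(t))=\langle v(t),\dot x(t)\rangle$$

*for all but finitely many $t$. It is* invariant *under a semialgebraic group of linear mappings if $f(\gamma x)=f(x)$ and $F(\gamma x)=\gamma^{-T}F(x)$ for all $\gamma$ in the group.*

The limiting and Clarke subdifferentials of a definable l.s.c. function are variational. Indeed, by [3] its domain has a finite definable stratification such that every subgradient projects to the gradient along the stratum. Sums and negatives of variational multifunctions are variational.

Suppose that $(x(z),v(z))\in\operatorname{gph}F$ depends definably on $z$ in an open set, with $x$ and $f\circ x$ of class $C^1$ and $v$ continuous. Restriction to lines gives

$$\nabla(f\circ x)(z)=Dx(z)^Tv(z). \tag{2.1}$$

Let $F$ be invariant and let $\xi$ belong to the Lie algebra of the group. Applying (2.1) along a semialgebraic $C^1$ curve in the group with tangent $\xi$ at the identity gives Noether's identity (cf. [15])

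$$\langle v,\xi x\rangle=0\qquad\forall(x,v)\in\operatorname{gph}F. \tag{2.2}$$

Given a definable $\Gamma$-invariant $C^1$ mapping $\pi:X\to\mathbb R^s$ and $a\in\mathbb R^s$, we put

$$f_a:=f-\langle a,\pi(\cdot)\rangle,\qquad F_a:=F-D\pi(\cdot)^Ta.$$

If $F$ is variational and invariant, so is $F_a$, with potential $f_a$.

**Definition 2.2.** *The mapping $\pi$* separates orbits with order $\theta$ *at $\bar x$ if, for some $\kappa>0$,*

$$\mathrm d(x,\Gamma\bar x)^\theta\le\kappa\|\pi(x)-\pi(\bar x)\|\qquad\text{whenever }\|x-\bar x\|\le1/\kappa. \tag{2.3}$$

**Theorem 2.3.** *Let $\Gamma$ be compact, let $\pi$ be definable, invariant and $C^1$, and let $\theta\ge2$ be rational.*

1. *Let $F$ be variational and $\Gamma$-invariant. For generic $a$, every zero $\bar x$ of $F_a$ at which $\pi$ separates orbits with order $\theta$ admits a $\kappa>0$ such that*

$$\mathrm d(x,\Gamma\bar x)^{\theta-1}\le\kappa\,\mathrm d(0,F_a(x))\qquad\text{for all $x$ near $\bar x$}. \tag{2.4}$$

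   *If, for such an $a$, separation holds at all zeros of $F_a$, they form finitely many orbits.*

2. *Suppose that $\pi$ does not separate orbits with order $\theta$ at $\bar x$. Then there is a locally Lipschitz definable invariant function $f$ such that, for every $\|a\|<1$, the point $\bar x$ minimizes $f_a$ and no estimate*

$$\mathrm d(x,(\partial f_a)^{-1}(0))^{\theta-1}\le\kappa\,\mathrm d(0,\partial f_a(x))$$

   *holds near $\bar x$.*

For $\theta=2$, (2.4) gives metric subregularity. We prepare the proof with two lemmas. The first is of a kind used to construct Verdier stratifications [19]. To *shrink* means to decrease $\delta>0$ and replace $U$ by an open ball contained in it.

**Lemma 2.4.** *Let $U\subset\mathbb R^s$ be an open ball and let $\psi:(0,\delta)\times U\to\mathbb R^k$ be definable, with a finite limit $\psi_0(a)=\lim_{t\downarrow0}\psi(t,a)$ for every $a$. After shrinking, $\psi$ and $\psi_0$ are $C^1$, and for every $a\in U$*

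$$D_a\psi(t,a)\to D\psi_0(a),\qquad t\,\partial_t\psi(t,a)\to0\qquad(t\downarrow0).$$

*Proof.* We may take $k=1$. We use repeatedly that a positive definable function is bounded away from zero on some ball.

The points near which $\psi$ is not $C^1$ form a set of dimension at most $s$. Its fiber over a generic $a$ is finite and so misses some interval $(0,\delta(a))$. After shrinking, $\psi$ and $\psi_0$ are therefore $C^1$, and we may assume $\psi_0=0$.

By monotonicity, $\partial_{a_i}\psi(t,a)$ has a limit in $[-\infty,\infty]$. Suppose that this limit is nonzero on a set with interior. Then there are a ball and an $\epsilon>0$ such that $|\partial_{a_i}\psi|\ge\epsilon$ on the ball for all $t<\epsilon$. By the mean value theorem, $\psi(t,\cdot)$ cannot tend to zero at both ends of a segment in the $i$-th coordinate direction. This is a contradiction, so the limit vanishes after shrinking.

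Finally, $t\,\partial_t\psi(t,a)$ has a limit. If it were nonzero, $\psi(\cdot,a)$ would be unbounded near $0$. □

The second lemma records familiar consequences of an error bound.

**Lemma 2.5.** *Let $f$ be l.s.c., definable and invariant, let $0\in\partial f(\bar x)$, and let (2.4) hold with $\partial f$ in place of $F_a$.*

1. *If $\bar x$ is a local minimizer, then $f(x)\ge f(\bar x)+c\,\mathrm d(x,\Gamma\bar x)^\theta$ near $\bar x$ for some $c>0$.*
2. *For some $c>0$ we have $c\,|f(x)-f(\bar x)|^{\theta-1}\le\mathrm d(0,\partial f(x))^\theta$ whenever $(x,f(x))$ is near $(\bar x,f(\bar x))$.*

*Proof.* If the first claim fails, there are $x_k\to\bar x$ with $t_k:=\mathrm d(x_k,\Gamma\bar x)>0$ and $f(x_k)-f(\bar x)=o(t_k^\theta)$. Ekeland's principle gives $x_k'$ with $\|x_k'-x_k\|\le t_k/2$ and $\mathrm d(0,\partial f(x_k'))=o(t_k^{\theta-1})$. This contradicts (2.4).

If the second claim fails, invariance and curve selection give a definable curve $(x(t),v(t))$ in $\operatorname{gph}\partial f$ with

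$$\|x(t)-\bar x\|=\mathrm d(x(t),\Gamma\bar x)=t,\qquad \beta(t):=|f(x(t))-f(\bar x)|\to0,$$

and $\|v(t)\|^\theta=o(\beta(t)^{\theta-1})$. For small $t$, the function $\|v(t)\|$ is nondecreasing. Also $\|\dot x(t)\|\le2$, by Lemma 2.4 applied to $(x(t)-\bar x)/t$. The chain rule gives $\beta(t)\le2t\|v(t)\|$. Now (2.4) implies $\beta(t)^{\theta-1}=O(\|v(t)\|^\theta)$, a contradiction. □

*Proof of Theorem 2.3.* The parameters for which the first assertion of part 1 fails form a definable set. Suppose that it contains an open ball $U$.

*Step 1: a family of curves.* For $a\in U$ there is a zero $\bar x$ of $F_a$ at which (2.3) holds and (2.4) fails. Using $\Gamma$, move the points that violate (2.4) so that $\bar x$ is their nearest point on the orbit. This shows that the definable function

$$t\mapsto\inf\{t^{1-\theta}\|v\|\mid v\in F_a(x),\ \|x-\bar x\|=\mathrm d(x,\Gamma\bar x)=t\}$$

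has lower limit zero as $t\downarrow0$. By monotonicity its limit is zero.

Definable choice and shrinking now provide definable mappings $\bar x(a)$, $x(t,a)$ and $v(t,a)$ on $(0,\delta)\times U$ such that

$$v\in F_a(x),\qquad\|x-\bar x(a)\|=\mathrm d(x,\Gamma\bar x(a))=t,\qquad v=o(t^{\theta-1}). \tag{2.5}$$

All asymptotic statements refer to $t\downarrow0$ with $a$ fixed. We may assume that $\bar x(\cdot)$ is $C^1$ and that (2.3) holds at all the points $\bar x(a)$ with one constant $\kappa$. Put

$$B(a):=D\bar x(a),\qquad c(a):=\pi(\bar x(a)).$$

Apply Lemma 2.4 to $v$ and to the bounded mapping $(x-\bar x(a))/t$. After shrinking, $x$ and $v$ are $C^1$ and

$$\partial_tx=O(1),\qquad D_ax=B(a)+O(t). \tag{2.6}$$

*Step 2: differentiating the potential.* Let $\varphi(t,a):=f_a(x(t,a))$. For small $t$ the chain rule gives $\partial_t\varphi=\langle v,\partial_tx\rangle=o(t^{\theta-1})$. Hence

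$$\varphi(t,a)=\varphi_0(a)+t^\theta\psi(t,a)$$

with definable $\varphi_0$ and $\psi$, where $\psi\to0$. Shrink so that $\varphi_0$ is $C^3$ and the conclusion of Lemma 2.4 holds for $\psi$. Then

$$\nabla_a\varphi=\nabla\varphi_0(a)+o(t^\theta).$$

On the other hand, apply (2.1) to $v+D\pi(x)^Ta\in F(x)$. Together with (2.5) and (2.6), this gives

$$\nabla_a\varphi=(D_ax)^Tv-\pi(x)=B(a)^Tv-\pi(x)+o(t^\theta).$$

Letting $t\downarrow0$ shows that $\nabla\varphi_0=-c$. Comparing the two formulas then yields

$$\pi(x)=c(a)+B(a)^Tv+o(t^\theta). \tag{2.7}$$

In particular $c$ is $C^2$ and $Dc=-\nabla^2\varphi_0$ is symmetric. Shrink once more so that $Dc$ has constant rank, and fix $a\in U$.

*Step 3: absorbing $B(a)^Tv$ into the parameter.* Let $b\in\ker Dc(a)$. By the constant rank theorem, $b$ is tangent to a curve through $a$ along which $c$ is constant. By (2.3), the points $\bar x(\cdot)$ along this curve stay in $\Gamma\bar x(a)$. Thus $B(a)b=\xi\bar x(a)$ for some $\xi$ in the Lie algebra of $\Gamma$. Identity (2.2) for $F_a$ gives

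$$\langle b,B(a)^Tv\rangle=\langle\xi(\bar x(a)-x),v\rangle=o(t^\theta).$$

Since $Dc(a)$ is symmetric, its range is the orthogonal complement of its kernel. Consequently

$$B(a)^Tv=Dc(a)b(t)+o(t^\theta)\qquad\text{with}\quad b(t)=O(\|v\|)=o(t^{\theta-1}).$$

As $\theta\ge2$, we have $b(t)=o(t)$ and $\|b(t)\|^2=o(t^\theta)$. Therefore (2.7) becomes

$$\pi(x)=c(a+b(t))+o(t^\theta).$$

Now use (2.3) at the point $\bar x(a+b(t))$. It gives $\mathrm d(x,\Gamma\bar x(a+b(t)))=o(t)$. Since $\Gamma$ acts by isometries,

$$t=\mathrm d(x,\Gamma\bar x(a))\le o(t)+\|\bar x(a+b(t))-\bar x(a)\|=o(t).$$

This contradiction proves (2.4).

If (2.4) holds at every zero, each orbit of zeros is open and closed in $F_a^{-1}(0)$. A definable set has finitely many connected components, so there are finitely many such orbits.

To prove part 2, put

$$f(x):=\|\pi(x)-\pi(\bar x)\|+\mathrm d(x,\Gamma\bar x)^{\theta+1}.$$

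For $\|a\|<1$, the minimizers of $f_a$ are exactly the points of $\Gamma\bar x$. By the chain rule and continuity, $f_a$ is constant on each of the finitely many components of its critical set. So all critical points near $\bar x$ are minimizers, and the estimate in question is equivalent to (2.4).

Since (2.3) fails, there are $x_k\to\bar x$ with $t_k:=\mathrm d(x_k,\Gamma\bar x)>0$ and $\pi(x_k)-\pi(\bar x)=o(t_k^\theta)$. Then $f_a(x_k)-f_a(\bar x)=o(t_k^\theta)$. By Lemma 2.5, (2.4) cannot hold. □

*Remark 2.6.* For $\theta=2$, both the hypothesis and the conclusion are pointbased. If $\pi$ is $C^2$, then (2.3) is equivalent to

$$D\pi(\bar x)u=0,\quad D^2\pi(\bar x)(u,u)\in D\pi(\bar x)X\quad\Longrightarrow\quad u\in T_{\bar x}.$$

Indeed, if (2.3) fails, it fails along points $\bar x+t_ku_k$ with unit vectors $u_k\perp T_{\bar x}$, and any limit of the $u_k$ violates the implication. Conversely, a violating $u$ gives a curve $\bar x+tu+t^2w$ along which $\pi-\pi(\bar x)=o(t^2)$. In the same way, (2.4) is equivalent to the first-order condition

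$$0\in CF_a(\bar x,0)(u)\quad\Longrightarrow\quad u\in T_{\bar x},$$

where $CF_a$ denotes the contingent derivative.

Even for the trivial group, $\pi$ need not be an immersion. For example, subtracting a generic diagonal form $\sum a_ix_i^2$ from any definable l.s.c. function makes its subdifferential strongly subregular at every critical point.

*Example 2.7.* Neither definability nor the existence of a potential can be dropped from part 1.

Let $\Gamma=\{\pm1\}$ act on $\mathbb R$, let $\pi(x)=x^2$, and let $f$ be even with

$$f'(x)=x\bigl(2+\sin\log\log(1/|x|)\bigr)$$

near $0$. There $f$ is convex and $C^{1,1}$. For every $a\in(1/2,3/2)$, the derivative $f_a'$ has isolated zeros $x_k\to0$ with $f_a''(x_k)\to0$. Hence it is not subregular at $0$.

Next let $\Gamma$ be the symmetry group of the square, $\pi(x)=\|x\|^2/2$, and $F(x)=(x_1^4+x_2^4)\|x\|^{-4}x$ with $F(0)=0$. This mapping is Lipschitz, semialgebraic and equivariant. For every $a\in[1/2,1]$, $F_a$ vanishes on a ray, so (2.4) fails at $0$.

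## 3. Generic subregularity under perturbation by polynomial invariants.

Let $\mathcal G\subset GL(X)$ be a semialgebraic group closed under transposition. Let $\mathfrak g$ be its Lie algebra, and put $\Gamma:=\mathcal G\cap O(X)$. This setting includes every compact subgroup of $O(X)$.

The complex Zariski closure $\mathcal G_{\mathbb C}$ is closed under adjoints, hence reductive, and its Lie algebra is $\mathfrak g\otimes\mathbb C$. By Hilbert's theorem, the algebra of $\mathcal G$-invariant polynomials has finitely many generators. In this section $\pi=(\pi_1,\dots,\pi_s)$ is any system of generators.

We call $\bar x$ *balanced* if $\langle\xi\bar x,\bar x\rangle=0$ for all $\xi\in\mathfrak g$. If $\mathcal G=\Gamma$, every point is balanced and the fibers of $\pi$ are the orbits. We use two classical theorems.

- *Kempf and Ness* [17]. The $\mathcal G_{\mathbb C}$-orbit of a balanced point is closed, and its stabilizer $H$ is closed under adjoints.
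- *Luna* [20]. Let the orbit of $\bar x$ be closed, and let $W_{\mathbb C}$ be an $H$-stable complement of its tangent space. Then $w\mapsto\bar x+w$ induces a morphism $W_{\mathbb C}/\!/H\to X_{\mathbb C}/\!/\mathcal G_{\mathbb C}$ which is étale at the origin. In particular, for every $H$-invariant polynomial $\ell$ on $W_{\mathbb C}$ there is a $\mathcal G_{\mathbb C}$-invariant polynomial $q$ with $q(\bar x+w)=\ell(w)+O(\|w\|^3)$.

**Proposition 3.1.** *The mapping $x\mapsto(\pi(x),\|x\|^2)$ separates $\Gamma$-orbits with order $2$ at every balanced point. If $\mathcal G=\Gamma$, then $\pi$ itself does so at every point.*

*Proof.* Let $\bar x$ be balanced and $W:=(\mathfrak g\bar x)^\perp$. Since $H$ is closed under adjoints, it preserves $W_{\mathbb C}$ and the linear form $w\mapsto\bar x^Tw$. Apply Luna's theorem and take real parts. This gives a real $\mathcal G$-invariant polynomial $q$ with

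$$q(\bar x+w)=\langle\bar x,w\rangle+O(\|w\|^3),\qquad w\in W.$$

The algebra $\mathfrak g$ is the direct sum of the Lie algebra of $\Gamma$ and the space $\mathfrak p$ of its symmetric elements. Let $\mathfrak p_0$ be a complement of $\{\xi\in\mathfrak p\mid\xi\bar x=0\}$ in $\mathfrak p$. The mapping

$$\Gamma\times\mathfrak p_0\times W\to X,\qquad(\gamma,\xi,w)\mapsto\gamma e^\xi(\bar x+w),$$

is a submersion at $(I,0,0)$. So every $x$ near $\bar x$ has this form with $\rho:=\|\xi\|+\|w\|$ small, and $\mathrm d(x,\Gamma\bar x)=O(\rho)$. Using $\langle\xi\bar x,\bar x\rangle=\langle\xi\bar x,w\rangle=0$, we obtain

$$\|x\|^2=\langle e^{2\xi}(\bar x+w),\bar x+w\rangle=\|\bar x\|^2+2\langle\bar x,w\rangle+\|w\|^2+2\|\xi\bar x\|^2+O(\rho^3).$$

Now $q(x)=q(\bar x+w)$, and $\xi\mapsto\xi\bar x$ is injective on $\mathfrak p_0$. Hence, for some $c>0$ and all $x$ near $\bar x$,

$$\|x\|^2-\|\bar x\|^2-2q(x)\ge c\,\mathrm d(x,\Gamma\bar x)^2.$$

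Since $q$ is a polynomial in $\pi$ and $q(\bar x)=0$, we have $q(x)=O(\|\pi(x)-\pi(\bar x)\|)$. This proves the first claim. If $\mathcal G=\Gamma$, then $\|x\|^2$ is also a polynomial in $\pi$, which proves the second. □

For compact groups we obtain stability as well as genericity.

**Theorem 3.2.** *Let $\Gamma$ be compact, let $\pi$ generate its invariant polynomials, and let $F$ be variational and $\Gamma$-invariant. For generic $a$, the zeros of $F_a$ form finitely many orbits. Moreover, every zero $\bar x$ has an invariant neighborhood $V$ and constants $\epsilon,\kappa>0$ with the following property.*

*Let $e:X\to X$ be equivariant with $e(x)\perp T_x$ for all $x$. Suppose that $\sup_V\|e\|$ and the Lipschitz constant of $e$ on $V$ are at most $\epsilon$. Then $F_a+e$ has a zero $x_e$ with $\|x_e-\bar x\|\le\kappa\sup_V\|e\|$, and*

$$\mathrm d(x,\Gamma x_e)\le\kappa\,\mathrm d(0,F_a(x)+e(x))\qquad\forall x\in V. \tag{3.1}$$

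Admissible choices of $e$ include $0$ and the gradients of all invariant functions that are sufficiently small in the $C^2$ norm on a ball containing $V$. If $F=\partial f$, Lemma 2.5 also gives quadratic growth away from every locally minimizing orbit of $f_a$, and the Kurdyka–Łojasiewicz exponent $1/2$ at every critical point.

*Proof.* By Theorem 2.3 and Proposition 3.1, for generic $a$ there are finitely many orbits of zeros, and each satisfies (2.4) with $\theta=2$.

Apply cell decomposition to $\{(a,\pi(x))\mid0\in F_a(x)\}$. Over each open cell of parameters, this set is a finite union of graphs. For each graph choose definably a representative $z(a)$ of the orbit, together with a constant and a radius for (2.4). Outside a set of lower dimension, $z$ is $C^1$, the constant and the radius are continuous, and $\operatorname{rank}D\pi(z(a))$ is locally constant.

Fix such an $a$ and a zero $\bar x$. Multiplying the corresponding $z$ by a fixed element of $\Gamma$, we may assume $z(a)=\bar x$. There are then a bounded invariant neighborhood $V$ of $\bar x$ and a $\kappa_0>0$ such that, for all small $b$,

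$$\mathrm d(x,\Gamma z(a+b))\le\kappa_0\,\mathrm d(0,F_{a+b}(x))\qquad\forall x\in V. \tag{3.2}$$

We claim that $e(x)$ lies in the range of $D\pi(x)^T$ for every $x$. The vector $e(x)$ belongs to $T_x^\perp$ and is fixed by $\Gamma_x$. By the slice theorem it is the gradient at $x$ of a smooth invariant function. Approximate this function in $C^1$ on a large ball by polynomials, and average them over $\Gamma$. The averages are polynomials in $\pi$, so their gradients at $x$ lie in the range of $D\pi(x)^T$. These gradients converge to $e(x)$, which proves the claim.

Let $R(b)$ be the pseudoinverse of $D\pi(z(a+b))^T$. The rank is constant, so $R$ is continuous and bounded by some $M$ near $0$. For small $\epsilon$, the mapping $b\mapsto-R(b)e(z(a+b))$ sends the ball of radius $M\sup_V\|e\|$ continuously into itself. Let $b$ be a fixed point, given by Brouwer's theorem, and put $x_e:=z(a+b)$. The bound on $\|x_e-\bar x\|$ follows because $z$ is $C^1$.

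By the claim, the equivariant mapping $\tilde e:=e+D\pi(\cdot)^Tb$ vanishes on $\Gamma x_e$. Its Lipschitz constant on $V$ is $O(\epsilon)$, and

$$F_a+e=F_{a+b}+\tilde e.$$

Thus $x_e$ is a zero of $F_a+e$. For small $\epsilon$ we have $\|\tilde e(x)\|\le\mathrm d(x,\Gamma x_e)/(2\kappa_0)$ on $V$. Hence (3.2) gives (3.1) with the constant $2\kappa_0$. □

For noncompact groups the invariants alone do not suffice. For instance, the gradient of $a\,x_1x_2x_3$ is not subregular at $0$ for any $a\ne0$. One further scalar parameter is enough.

**Theorem 3.3.** *Let $\mathcal G$ be semialgebraic and closed under transposition, let $\pi$ generate its invariant polynomials, and let $F$ be variational and $\mathcal G$-invariant. For all but finitely many $\mu\in\mathbb R$, and then for generic $a$, the multifunction*

$$x\rightrightarrows F(x)-D\pi(x)^Ta+\mu x$$

*has finitely many $\Gamma$-orbits of zeros and is metrically subregular at every zero.*

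*Proof.* Let $\mu\ne0$ and let $x$ be a zero. Then $-\mu x\in F_a(x)$, so $x$ is balanced by (2.2). By Proposition 3.1, the mapping $(\pi,-\frac12\|\cdot\|^2)$ separates $\Gamma$-orbits with order $2$ at $x$. Theorem 2.3 gives the assertion for generic $(a,\mu)$. A definable subset of $\mathbb R^{s+1}$ of dimension at most $s$ has an $s$-dimensional section for only finitely many $\mu$. □

*Example 3.4.* Let $\ell$ be any definable l.s.c. function of a matrix. For factors of arbitrary compatible sizes, consider

$$\ell(U_L\cdots U_1)-\langle A,U_L\cdots U_1\rangle+\frac\mu2\sum_{i=1}^L\|U_i\|^2.$$

Changes of basis in the intermediate spaces form a group $\mathcal G$ as above. Its invariants are generated by the entries of $U_L\cdots U_1$ (see [18]). Hence, for all but finitely many $\mu$ and generic $A$, the subdifferential is subregular at every critical point, whatever the ranks of the factors. If $\ell(Z)=\frac12\|ZD-B\|^2$ and $D$ has full row rank, varying $A$ amounts to varying the targets $B$.

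*Example 3.5.* Let $\Gamma$ be compact, let $f$ and $g$ be definable, $C^1$ and invariant, and let $C$ be closed, convex and definable, with support function $\sigma_C$. The Karush–Kuhn–Tucker mapping

$$F(x,\lambda)=\bigl(\nabla f(x)+Dg(x)^T\lambda,\ g(x)-\partial\sigma_C(\lambda)\bigr)$$

has the potential $f(x)+\langle\lambda,g(x)\rangle-\sigma_C(\lambda)$. Here $\Gamma$ acts trivially on $\lambda$, so the invariants are generated by $\pi(x)$ and $\lambda$. Theorem 3.2 gives, for generic $(a,y)$, a primal-dual error bound at every Karush–Kuhn–Tucker pair of

$$\min\ f(x)-\langle a,\pi(x)\rangle\quad\text{subject to}\quad g(x)-y\in C.$$

With $\pi(U)=UU^T$, this covers factorized semidefinite programs of any rank with generic cost and right-hand side.

## 4. First-order characterizations for symmetric constraint systems.

Now let the compact group $\Gamma$ act on both $X$ and $Y$. We consider (1.2) with $g$ equivariant and $C$ closed, convex and invariant. If $g$ is $C^1$ and $x$ is a solution, put

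$$K(x):=\{u\perp T_x\mid Dg(x)u\in T_C(g(x))\},\qquad\Lambda(x):=\{\lambda\in N_C(g(x))\mid Dg(x)^T\lambda=0\}.$$

**Definition 4.1.** *A* symmetric critical pair *at $\bar x$ consists of nonzero vectors $u\in K(\bar x)$ and $\lambda\in\Lambda(\bar x)$ such that every $\gamma\in\Gamma$ which fixes $\bar x$ and $u$ also fixes $\lambda$.*

For the trivial group, the absence of such a pair means $K(\bar x)=\{0\}$ or $\Lambda(\bar x)=\{0\}$. These are the two cases in [12, Proposition 2.7].

**Theorem 4.2.** *Let $g$ be $C^1$ and let $\bar x$ solve (1.2).*

1. *If there is no symmetric critical pair at $\bar x$, then $g-C$ is metrically subregular at $\bar x$.*
2. *If there is one, then there is an equivariant $C^1$ mapping $h$ with $h(\bar x)=0$ and $Dh(\bar x)=0$ such that $g+h-C$ is not metrically subregular at $\bar x$.*

*Proof.* We first restrict the system to the slice at $\bar x$. Subregularity on the slice implies subregularity on $X$, by invariance. The converse holds because the retraction onto the slice is Lipschitz and preserves solutions.

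The restriction does not change $\Lambda(x)$ at nearby solutions in the slice. Indeed, $X=T_{\bar x}^\perp+T_x$, and every normal to $C$ at $g(x)$ annihilates $Dg(x)T_x$ because $\Gamma g(x)\subset C$. Perturbations extend from the slice to $X$. After translating, we may therefore assume

$$\bar x=0,\qquad g(0)=0,\qquad\Gamma_{\bar x}=\Gamma.$$

Write $A:=Dg(0)$, $K:=K(0)$ and $\Lambda:=\Lambda(0)$, and let $S$ be the solution set.

Consider part 1. If $K=\{0\}$, then $\mathrm d(Ax,T_C(0))\ge c\|x\|$ for some $c>0$, and strong subregularity follows. Otherwise the hypothesis implies that

$$\Lambda\text{ contains no nonzero vector fixed by }\Gamma. \tag{4.1}$$

We draw some consequences of (4.1). Averaging a point of $\operatorname{ri}\Lambda$ over $\Gamma$ gives $0\in\operatorname{ri}\Lambda$, so $\Lambda$ is a subspace. Put

$$E:=\operatorname{span}C,\qquad Y_1:=AX+E,\qquad Y_2:=Y_1\cap E^\perp,\qquad L:=A^{-1}E.$$

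These subspaces are invariant, and $\Lambda=Y_1^\perp$. The system $\operatorname{pr}_{Y_1}g(x)\in C$, regarded in $Y_1$, has no nonzero multiplier $\lambda\in N_C(0)$ with $A^T\lambda=0$. It is therefore metrically regular [21, Example 9.44]. Denote its solution set by $S_1$.

The set $S_1$ lies in $M:=\{x\mid\operatorname{pr}_{Y_2}g(x)=0\}$. Near $0$, this is an invariant $C^1$ manifold with tangent space $L$. The projection $\operatorname{pr}_L:M\to L$ is an equivariant local diffeomorphism, so it preserves stabilizers.

Finally, $AX$ meets $\operatorname{ri}C$. Otherwise separation would give an element of $\Lambda$ that is not orthogonal to $C$. Hence $K$ has nonempty interior in $L$.

We can thus choose a nonzero $u\in K$ whose stabilizer is principal for $L$. By hypothesis, this stabilizer fixes no nonzero element of $\Lambda$. The same is then true of every stabilizer in $L$, and hence of $\Gamma_x$ for all $x\in M$ near $0$. But $\operatorname{pr}_\Lambda g(x)$ is fixed by $\Gamma_x$, so it vanishes. Consequently $S=S_1$ near $0$, and

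$$\mathrm d(x,S)\le\kappa\,\mathrm d(\operatorname{pr}_{Y_1}g(x),C)\le\kappa\,\mathrm d(g(x),C).$$

For part 2, let $(u,\lambda)$ be a symmetric critical pair of unit vectors. Choose a smooth equivariant $\Phi$ with $\Phi(u)=\lambda$, and define

$$\omega(r):=r^2+2\int_0^r\max_{\|x\|\le t}\|Dg(x)^T\lambda\|\,dt,\qquad h(x):=\omega(\|x\|)\,\Phi(x/\|x\|),\qquad h(0):=0.$$

Since $\omega$ is $C^1$ with $\omega(0)=\omega'(0)=0$, the mapping $h$ is $C^1$ with $Dh(0)=0$. It is also equivariant.

On a conic neighborhood of $u$ we have $\langle\lambda,\Phi(x/\|x\|)\rangle\ge1/2$, and therefore $\langle\lambda,g(x)+h(x)\rangle\ge\|x\|^2/2$. As $\langle\lambda,\cdot\rangle\le0$ on $C$, this neighborhood contains no nonzero solution of the perturbed system. So the distance from $tu$ to the solution set is at least a fixed multiple of $t$. The residual at $tu$ is $o(t)$, because $Au\in T_C(0)$. □

The next result shows that the condition characterizes subregularity for almost all smooth symmetric systems. Let $P_1,\dots,P_r$ generate the module of equivariant polynomial mappings over the invariant polynomials (see [11]).

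**Proposition 4.3.** *Let $g$ be $C^\infty$, let $C$ be semialgebraic, and put $g_b:=g+\sum b_iP_i$. For almost every $b\in\mathbb R^r$, the multifunction $g_b-C$ is metrically subregular at a solution if and only if it has no symmetric critical pair there.*

*Proof.* Every element of $Y^{\Gamma_x}$ is the value at $x$ of a smooth equivariant mapping. Polynomial approximation and averaging therefore show that the vectors $P_i(x)$ span $Y^{\Gamma_x}$.

For each stabilizer $H$, the mapping $(x,b)\mapsto g_b(x)$ is thus a submersion from $\{x\mid\Gamma_x=H\}\times\mathbb R^r$ to $Y^H$. For almost every $b$, its restriction is transversal to all strata of a finite smooth stratification of $C\cap Y^H$. Only finitely many conjugacy classes of $H$ occur. A normal to $C$ annihilates the tangent space of the stratum. Hence, for almost every $b$,

$$\Lambda(x)\cap Y^{\Gamma_x}=\{0\}\qquad\text{at every solution }x. \tag{4.2}$$

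Fix such a $b$ and write $g$ for $g_b$. Suppose that the system is subregular at $\bar x$ and has a symmetric critical pair $(u,\lambda)$ there. Reduce to the slice as above. Condition (4.2) gives (4.1), so the consequences drawn from (4.1) apply.

The mapping $\operatorname{pr}_\Lambda g$ vanishes on $S$ and has derivative zero at $0$. For $x\in S_1$ tending to $0$, it follows that

$$\mathrm d(x,S)\le\kappa\,\mathrm d(g(x),C)=\kappa\|\operatorname{pr}_\Lambda g(x)\|\le o(1)\,\mathrm d(x,S).$$

Thus $S=S_1$ near $0$.

Choose $u_0$ with $Au_0\in\operatorname{ri}C$. A curve in $M$ tangent to $u_0$ shows that the relatively open set $\{x\in M\mid\operatorname{pr}_{Y_1}g(x)\in\operatorname{ri}C\}$ has $0$ in its closure. Pick a point $x$ in this set, close to $0$, whose stabilizer $H$ is principal for $L$. Since $\Gamma_u$ contains a conjugate of $H$, there is a nonzero $\lambda'\in\Lambda$ fixed by $H$.

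The function $\langle\lambda',g\rangle$ vanishes on $M$ near $x$. So $Dg(x)^T\lambda'=Dg(x)^T\nu$ for a unique $\nu\in Y_2$, and by uniqueness $\nu$ is fixed by $H$. The vector $\lambda'-\nu$ is nonzero and orthogonal to $E$. It therefore belongs to $\Lambda(x)\cap Y^H$, contradicting (4.2). The converse implication is Theorem 4.2. □

Unlike optimality systems, symmetric constraint systems may fail to be subregular for all perturbations in an open set. For finite groups, the loss is bounded independently of the dimensions.

**Theorem 4.4.** *Let $\Gamma$ be finite, let $g$ be locally Lipschitz, and let $g$ and $C$ be definable. For a generic equivariant polynomial mapping $P$ of degree less than $|\Gamma|$, every point of $S:=(g+P)^{-1}(C)$ has a neighborhood on which*

$$\mathrm d(x,S)^{|\Gamma|}\le\kappa\,\mathrm d(g(x)+P(x),C) \tag{4.3}$$

*for some $\kappa>0$.*

*Proof.* Let $\mathcal P$ be the space of these polynomial mappings, and put

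$$\mathcal B(x):=\{P\in\mathcal P\mid g(x)+P(x)\in C\}.$$

By [14], a definable multifunction with closed graph is metrically regular at all preimages of a generic value. Fix such a value $P$ of $\mathcal B$ and a point $\bar x\in S$. Then

$$\mathrm d(x',S)\le\kappa_0\,\mathrm d(P,\mathcal B(x'))\qquad\text{for $x'$ near $\bar x$}. \tag{4.4}$$

We shall move a given point to a nearby point $x'$ whose residual can be removed by a small change of $P$.

We need a constant $c\in(0,1]$ with the following property. For every subgroup $H$ and every unit vector $w\perp X^H$, there is a proper subgroup $H'\subset H$ such that $w_1:=\operatorname{pr}_{X^{H'}}w$ satisfies

$$\langle\gamma w_1-w',\gamma w_1\rangle\ge c\qquad\text{if }\gamma\in H\setminus H'\text{ and }\|w'-w_1\|\le\|w-w_1\|. \tag{4.5}$$

To find it, fix a unit vector $w_0\perp X^H$ and let $H'$ be its stabilizer in $H$. At $w=w_0$, the left side of (4.5) is $\|\gamma w_0-w_0\|^2/2>0$. By continuity the same $H'$ works near $w_0$, and compactness gives $c$.

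Let $x\notin S$ be near $\bar x$, and write $\mathrm d(g(x)+P(x),C)=\tau^{|\Gamma|}$ with $0<\tau\le1$. Start with $H_0:=\Gamma$ and $\alpha_0:=1$. Given $H_j$ and $\alpha_j$, put

$$x_j:=\operatorname{pr}_{X^{H_j}}x,\qquad s_j:=\|x-x_j\|.$$

Stop if $s_j\le\tau\alpha_j$. Otherwise choose $H_{j+1}$ by (4.5) for $H=H_j$ and $w=(x-x_j)/s_j$, and put

$$n_j:=[H_j:H_{j+1}],\qquad\alpha_{j+1}:=\alpha_js_j^{n_j-1}.$$

The construction stops at some index $m$, since $s_j=0$ for the trivial subgroup. From $\tau\alpha_{j+1}\ge(\tau\alpha_j)^{n_j}$ we obtain $\tau\alpha_m\ge\tau^{|\Gamma|}$.

Put $x':=x_m$, and let $y$ be the vector from $g(x')+P(x')$ to its projection onto $C$. This vector is fixed by $H_m$, and

$$\|y\|\le\tau^{|\Gamma|}+O(s_m)=O(\tau\alpha_m).$$

For $j<m$ and $\gamma\in H_j\setminus H_{j+1}$, define the affine function

$$\ell_{j,\gamma}(z):=s_j^{-1}\langle\gamma x_{j+1}-z,\ \gamma x_{j+1}-x_j\rangle.$$

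It depends only on the coset $\gamma H_{j+1}$, and its coefficients are bounded. It vanishes at $\gamma x'$, because $x'-x_{j+1}$ is orthogonal to $X^{H_{j+1}}$. By (4.5), $\ell_{j,\gamma}(x')\ge cs_j$.

Let $p$ be the product of these functions, with one factor for each $j$ and each nontrivial coset. Its degree is at most $\sum_j(n_j-1)<|\Gamma|$. Moreover, $p(x')\ge c^{|\Gamma|}\alpha_m$, and $p(\gamma x')=0$ for $\gamma\notin H_m$. Hence

$$Q(z):=\frac1{|H_m|\,p(x')}\sum_{\gamma\in\Gamma}p(\gamma^{-1}z)\,\gamma y$$

belongs to $\mathcal P$ and satisfies $Q(x')=y$ and $\|Q\|=O(\tau)$. Thus $P+Q\in\mathcal B(x')$. Since $\alpha_m$ is bounded, $\|x-x'\|=O(\tau)$. Now (4.4) gives $\mathrm d(x,S)=O(\tau)$. □

We close with examples in which symmetry enforces subregularity and in which it prevents it.

*Example 4.5.* Let $O(n)$, $n\ge2$, act on pairs $(p,q)\in\mathbb R^n\times\mathbb R^n$, and by conjugation on skew-symmetric matrices. Consider

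$$g(p,q)=(q,\ pq^T-qp^T)+h(p,q),\qquad C=\{0\},$$

where $h$ is any equivariant $C^1$ mapping with $h(0)=0$ and $Dh(0)=0$. Then $K(0)=\mathbb R^n\times\{0\}$, and $\Lambda(0)$ consists of the pairs $(0,Z)$ with $Z$ skew-symmetric. Both sets are nontrivial, so the first-order condition of [12] fails.

A skew-symmetric matrix that commutes with all reflections fixing some $p\ne0$ vanishes on $p^\perp$, and is therefore zero. So there is no symmetric critical pair. By Theorem 4.2 the system is subregular at the origin for every such $h$.

*Example 4.6.* Let the generator of the cyclic group of order $2k$, $k\ge2$, act on $X=\mathbb C$ by a primitive $2k$-th root of unity and on $Y=\mathbb R$ by a change of sign. Take $g=0$ and $C=\{0\}$. Every equivariant polynomial has the form

$$P(z)=\operatorname{Re}(bz^k)+O(|z|^{k+1}),$$

and generically $b\ne0$. Along a ray on which the leading term does not vanish, the distance to the zero set is of order $|z|$ and the residual is of order $|z|^k$. Subregularity therefore fails for generic $P$, and the power $|\Gamma|$ in (4.3) cannot be replaced by any number smaller than $|\Gamma|/2$.
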